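# A Balanced Fenchel Dual Method for High-accuracy Nonsmooth Optimization over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $n$ nodes that minimize a sum of local convex functions over the intersection of local compact convex sets in $\mathbb R^d$. No smoothness, strong convexity or constraint qualification is assumed. Each node accesses its data through a Fenchel dual oracle whose regularization parameter may be a matrix. We develop a randomized balanced Fenchel dual method (BFDM) that, with high probability, reaches $\epsilon$-accuracy in $\tilde O(\sqrt{nd}\ln\frac1\epsilon)$ iterations. For $n\le d$, the whole run broadcasts $\tilde O(nd\ln\frac1\epsilon)$ packets of $O(d\ln d)$ bits and makes $\tilde O(nd\ln\frac1\epsilon)$ oracle calls per node. Hence, on $B$-connected networks with fixed $n$ and $B$, a budget of $\omega$ packets and $\omega$ calls per node per round gives $\tilde O((d/\omega+\sqrt d)\ln\frac1\epsilon)$ rounds. We also show that, for $\epsilon\le10^{-3}d^{-3/2}$, $\Omega(d)$ calls are necessary for all deterministic algorithms and for a class of randomized algorithms that contains BFDM.**

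***Index Terms*—distributed optimization, Fenchel duality, path following, round complexity.**

## I. Introduction

Nonsmooth problems with private constraints are difficult to solve accurately over a changing network. Wu, Sou and Lu [1] regularize both the primal problem and its Fenchel dual. They obtain an $O(\epsilon^{-2}\ln\frac1\epsilon)$ iteration complexity for their method, RFDGM, and ask whether a more general regularization can accelerate it.

Related methods [2]–[4] are also sublinear on nonsmooth problems. Under suitable assumptions, primal-dual methods need $\tilde O(1/\epsilon)$ communications [5]–[7], which is optimal for span-based algorithms in sufficiently high dimension [6], [7]. Randomized smoothing needs $\tilde O(d^{1/3}\epsilon^{-2/3})$ parallel steps [8], [9].

Two approaches depend only logarithmically on $1/\epsilon$. For a fixed number of nodes, cutting-plane methods [10]–[12] exchange only $\tilde O(d\ln\frac1\epsilon)$ vectors, but they generate them one after another. Interior-point methods [13] take only $\tilde O(\sqrt d\ln\frac1\epsilon)$ iterations, but they need self-concordant barriers for the local data, and a direct implementation sends a Hessian at every iteration. For linear programs, inverse maintenance reduces this traffic [14]. We are not aware of a method that combines the advantages of both approaches for general convex problems.

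This paper gives such a method, the *Balanced Fenchel Dual Method* (BFDM). It replaces the scalar regularization parameter of RFDGM by a matrix that each node learns. Its main features are as follows.

1) For general convex objectives and compact constraint sets, BFDM needs $\tilde O(\sqrt{nd}\ln\frac1\epsilon)$ iterations. For fixed $n$, its total communication and oracle counts match those of cutting-plane methods up to logarithmic factors.
2) No barrier is used. A state is treated as central when the reflected local oracle is orthogonal to all affine functions under a Gaussian measure. The gap between the first two nonzero Hermite levels makes this condition stable.
3) For fixed $n$ and $B$, increasing the per-round budget to $\omega$ gives a speedup that is linear in $\omega$ up to $\omega=\sqrt d$.
4) At inverse-polynomial accuracy, this tradeoff is optimal up to logarithms among algorithms whose regularization matrices are built from earlier queries and answers. The lower bound counts oracle calls. We do not prove a lower bound on bits.

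Several ingredients come from earlier work. The reflected oracle is Minty's parametrization [15], and smoothing by convolution is used for complementarity problems in [16]. A vanishing mean Jacobian is the divergence-free condition of approximate message passing [17]. The hyperbolic-cosine potential and lazy low-rank updates come from fast interior-point methods [18], [19]. Variance reduction for Gaussian smoothing appears in [9].

Section II formulates the problem, and Section III develops BFDM. Section IV analyzes it, Section V gives the lower bound, and Section VI concludes. Proofs are in the Appendix.

### Notation

We write $N=nd$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Dropping a node index denotes the stacked vector or the block-diagonal matrix. Scalar functions act on symmetric matrices through their eigenvalues. The vector $[v]_\eta$ is $v$ with each entry rounded to the nearest multiple of $\eta$. The notation $\tilde O$ hides powers of $\ln N$, $\ln\frac1\delta$ and $\ln\ln\frac e\epsilon$, where $\delta$ is the failure probability.

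### Preliminaries

Throughout, $\xi$ is a standard Gaussian vector and $\|Z\|_{L^2}^2=\mathbb E\|Z(\xi)\|^2$. Bessel's inequality gives

$$\|\mathbb EZ\|^2+\|\mathbb E[Z\xi^T]\|_F^2\le\|Z\|_{L^2}^2.\tag{1}$$

If $Z$ is Lipschitz, then $\mathbb E[Z\xi^T]=\mathbb E\nabla Z$. A real $L$-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

## II. Problem Formulation

The nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate over graphs $(\mathcal V,\mathcal E^t)$, which may be directed.

**Assumption 1.** *For some integer $B>0$ and every $k\ge0$, the graph $(\mathcal V,\bigcup_{t=kB}^{(k+1)B-1}\mathcal E^t)$ is strongly connected.*

The nodes wish to solve

$$\text{minimize }\sum_{i\in\mathcal V}f_i(x)\quad\text{subject to }x\in\bigcap_{i\in\mathcal V}X_i.\tag{2}$$

**Assumption 2.** *Each $X_i$ is convex, compact and contained in the ball of radius $R$ about the origin, and $\bigcap_iX_i\ne\emptyset$. Each $f_i$ is convex and continuous on $X_i$, and $\sum_i(\max_{X_i}f_i-\min_{X_i}f_i)\le V$, where $V>0$.*

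The nodes know their indices and the numbers $n,B,R,V$. Node $i$ accesses its data through the *Fenchel dual oracle*

$$\mathcal O_i(w,\Gamma)=\arg\max_{x\in X_i}\ \langle w,x\rangle-f_i(x)-\tfrac12x^T\Gamma x,\qquad\Gamma\succ0.\tag{3}$$

The primal update of RFDGM is the case $\Gamma=\gamma_iI$. Oracle calls and local arithmetic are exact, while messages are finite. A *packet* consists of $O(d\ln N)$ bits. In one *round*, each node may send $\omega\ge1$ packets to its current neighbors and make $\omega$ oracle calls.

Let $F^\star$ be the optimal value of (2), let $F(\mathbf x)=\sum_if_i(x_i)$, and let $S=\{\mathbf x:x_1=\dots=x_n\}$. We call $\mathbf x\in X_1\times\dots\times X_n$ an *$\epsilon$-solution* if

$$F(\mathbf x)\le F^\star+\epsilon V,\qquad\|P_{S^\perp}(\mathbf x)\|\le\epsilon R.\tag{4}$$

**Remark 1.** The first condition is one-sided because Assumption 2 does not guarantee a dual optimum. If the Fenchel dual has an optimum $\mathbf w^\star\in S^\perp$ with no duality gap, then (4) also gives $F(\mathbf x)\ge F^\star-\epsilon R\|\mathbf w^\star\|$.

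## III. Algorithm Development

### A. Regularization and Normalized Coordinates

We keep the dual regularization of [1]. Adding $\frac\kappa2\|w\|^2$ to the $i$th dual function replaces the data of node $i$ by the differentiable convex function

$$h_i(x)=\min_{z\in X_i}f_i(z)+\tfrac1{2\kappa}\|x-z\|^2.$$

A *state* consists of a common point $\bar x$, dual variables $\bar w_i$ with $\sum_i\bar w_i=0$, invertible matrices $A_i$, and a scale $\sigma>0$. It assigns to each pair $(x,w)$ with $w=\nabla h_i(x)$ the coordinates

$$p=\sigma^{-1}A_i^{-1}(x-\bar x),\qquad q=\sigma^{-1}A_i^T(w-\bar w_i).\tag{5}$$

For every $u\in\mathbb R^d$, exactly one such pair satisfies $p+q=u$. We define the *reflection* $Y_i(u)=p-q$. One oracle call evaluates it:

$$\begin{aligned}&\Gamma=(A_iA_i^T+\kappa I)^{-1},\qquad c=\bar x+A_iA_i^T\bar w_i+\sigma A_iu,\\&w=\Gamma\big(c-\mathcal O_i(\Gamma c,\Gamma)\big),\qquad Y_i(u)=u-2\sigma^{-1}A_i^T(w-\bar w_i).\end{aligned}\tag{6}$$

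Let $Y:\mathbb R^N\to\mathbb R^N$ be the product of the maps $Y_i$, and set

$$m=\mathbb EY(\xi),\qquad G=\mathbb E[Y(\xi)\xi^T].$$

We call a state *balanced* when $m$ and $G$ are small. If $h_i$ is quadratic, then $G_i=0$ says that $W_i:=(A_iA_i^T)^{-1}$ is its Hessian. The definition remains meaningful however ill-conditioned $h_i$ is.

BFDM decreases $\sigma$ while preserving balance. It controls $G$ by changing the matrices $A_i$, and it controls $m$ by moving $(\bar x,\bar w)$. Its parameters are

$$\lambda=100\ln(4N),\quad\theta=\frac{10^{-3}}\lambda,\quad\zeta=10^{-3}\theta,\quad\varrho=1+\frac\theta{100\sqrt N},$$

$$\kappa=\frac{\epsilon^2R^2}{4V},\qquad K=\left\lceil\frac{\ln(8nN\zeta^{-2}\epsilon^{-3})}{2\ln\varrho}\right\rceil.\tag{7}$$

Note that $\theta\le10^{-5}$.

### B. Local Estimation

Estimating $m$ and $G$ afresh at every iteration would take too many calls, so we estimate their increments. Number the successive states $l=0,1,\dots$, two per iteration. Let $J$ be the least integer with $4^J\ge2N$, and let $j(l)$ be the largest $j\le J$ such that $2^j$ divides $l$. Put

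$$D=Y^l-Y^{l-2^{j(l)}}\ \text{ if }j(l)<J,\qquad D=Y^l\ \text{ if }j(l)=J.$$

With $\eta=\zeta/(J+1)$, $\delta'=\delta/(6nK)$ and a sufficiently large absolute constant $c_0$, set

$$M_1=\lceil c_04^{j(l)}\eta^{-4}\ln(N/\delta')\rceil,\qquad M_2=\lceil c_0M_1\eta^{-2}\rceil.$$

Node $i$ draws independent Gaussian pairs $(\xi_a,\xi_a')$ for $a\le M_1+M_2$ and computes $D_{i,a}=D_i(\xi_a)-D_i(\xi_a')$. Let $\Pi$ be the orthogonal projector onto the span of $D_{i,1},\dots,D_{i,M_1}$. The node forms

$$\hat m_i=\frac1{M_2}\sum_{a>M_1}D_i(\xi_a),\qquad\hat G_i=\frac1{2M_2}\sum_{a>M_1}\Pi(D_{i,a}\xi_a^T+\xi_aD_{i,a}^T)\Pi.\tag{8}$$

If $j(l)=J$, these are its estimates $\tilde m_i^l$ and $\tilde G_i^l$. Otherwise it obtains $\tilde m_i^l$ and $\tilde G_i^l$ by adding (8) to its estimates for state $l-2^{j(l)}$. This takes at most $4(M_1+M_2)$ calls, all of which can run in parallel, and it needs no communication.

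### C. Balanced Fenchel Dual Method

The matrices $A_i$ stay private. The network keeps public approximations $\hat W_i$ of $W_i$, which are updated by rank-one corrections.

**Algorithm 1** BFDM

1. **Initialization:** Set $\bar x=0$, $\bar w_i=0$, $A_i=\sqrt\kappa I$, $\hat W_i=I/\kappa$ and $\sigma=\sqrt nR/(\zeta\sqrt\kappa)$.
2. **for** $k=0,\dots,K-1$ **do**
3. Node $i$ computes $\tilde G_i$. It broadcasts $\tau_i$, the least multiple of $0.01$ exceeding $\|\sinh(\lambda\tilde G_i)\|_F^2$.
4. *Rescaling.* Node $i$ sets
$$\Theta_i=\frac{\theta\sinh(\lambda\tilde G_i)}{(\sum_j\tau_j)^{1/2}},\qquad A_i\leftarrow A_i\exp(\operatorname{artanh}\Theta_i).$$
All nodes set $\sigma\leftarrow\sigma/\varrho$.
5. *Corrections.* While $\hat W_i^{-1/2}W_i\hat W_i^{-1/2}$ has a unit eigenvector $v$ with eigenvalue $\mu$ satisfying $|\ln\mu|>0.01$, node $i$ does the following. It records $[v]_{1/(10\sqrt d)}$ and the sign of $\ln\mu$, and sets $\hat W_i\leftarrow\hat W_i^{1/2}\exp(\pm0.01v'v'^T)\hat W_i^{1/2}$. Here $v'$ is the recorded vector normalized to unit length, and $\pm$ is the recorded sign.
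6. Node $i$ computes $\tilde m_i$ for the rescaled state. It broadcasts $r_i=[\hat W_i^{-1/2}A_i^{-T}\tilde m_i]_{\zeta/\sqrt N}$ with the number of its corrections, and then the corrections themselves. All nodes apply them.
7. *Recentering.* With $g_j=\sigma\hat W_j^{1/2}r_j$ and $e=(\sum_j\hat W_j)^{-1}\sum_jg_j$, set
$$\bar x\leftarrow\bar x+e,\qquad\bar w_i\leftarrow\bar w_i+\hat W_ie-g_i.$$
8. **end for**
9. Node $i$ outputs $\hat x_i=\mathcal O_i(\bar x/\kappa,I/\kappa)$.

As in RFDGM, the identity $\sum_i\bar w_i=0$ is preserved. Broadcasts are implemented by flooding. Each node stores the $n$ public matrices and $O(\ln N)$ of its own earlier states.

## IV. Convergence Analysis

Assumption 2 is in force throughout this section.

### A. Balanced States

**Lemma 1.** *In every state the following hold.*

*(a) $Y$ is a 1-Lipschitz gradient map, and $G$ is symmetric and block diagonal with $\|G\|\le1$.*

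*(b) $\operatorname{Cov}Y(\xi)\preceq\frac12(I+G^2)$.*

*(c) $\|\mathbb EY(\xi+s)-m\|\le\|G\|\|s\|+\frac12\|s\|^2$ for all $s$. The same holds for each block.*

*Proof.* See Appendix A. □

The factor $\frac12$ in (b) is what makes the method stable. Rescaling subtracts $\Theta$ from $G$, and its side effect is only about $\|\Theta\|_F/\sqrt2$.

The next lemma shows that balance certifies accuracy.

**Lemma 2.** *If $\|m\|\le0.1$ and $\|G\|\le0.1$, then the points $\hat x_i=\mathcal O_i(\bar x/\kappa,I/\kappa)$ satisfy*

$$F(\hat{\mathbf x})+\frac1{2\kappa}\sum_i\|\hat x_i-\bar x\|^2\le F^\star+2N\sigma^2.$$

*Proof.* See Appendix B. □

### B. Preservation of Balance

Let $\Phi(G)=\operatorname{tr}\cosh(\lambda G)$. Our invariant is

$$\|m\|\le\theta/50,\qquad\Phi(G)\le2N.\tag{9}$$

It implies $\|G\|\le\ln(4N)/\lambda=0.01$. We call the estimates for a state *accurate* if $\|\tilde m-m\|\le\zeta$ and $\|\tilde G-G\|\le\zeta$.

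**Lemma 3.** *Suppose (9) holds at the start of an iteration. Then rescaling changes $Y$ by at most $2\theta$ in $L^2$. If the estimates for both states of the iteration are accurate, then recentering also changes $Y$ by at most $2\theta$ in $L^2$, and (9) holds at the end of the iteration.*

*Proof.* See Appendix C. □

**Lemma 4.** *Condition on the history before the samples for state $l$ are drawn, and suppose $\|D\|_{L^2}^2\le4^{j(l)}$. With probability at least $1-3n\delta'$,*

$$\|\hat m-\mathbb ED\|\le\eta\quad\text{and}\quad\|\hat G-\mathbb E[D\xi^T]\|\le\eta.$$

*Proof.* See Appendix D. □

**Lemma 5.** *The total number of corrections, over all nodes and iterations, is at most $600K\theta\sqrt N$.*

*Proof.* See Appendix E. □

### C. Iteration, Communication and Oracle Complexities

**Theorem 1.** *Suppose Assumption 2 holds. Let $\epsilon,\delta\in(0,\frac12]$ and $\Lambda=\ln(N/\epsilon)$. With probability at least $1-\delta$, BFDM outputs an $\epsilon$-solution using*

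*(a) $K=O(\sqrt N\,\Lambda\ln N)$ iterations;*

*(b) $2nK+O(N\Lambda)$ broadcast packets in total;*

*(c) $O\big(N\Lambda\ln^{13}N\,\ln(NK/\delta)\big)$ oracle calls per node, made in $2K+1$ parallel batches.*

*All implied constants are absolute.*

*Proof.* See Appendix F. □

**Corollary 1.** *If Assumption 1 also holds, then with probability at least $1-\delta$, BFDM outputs an $\epsilon$-solution within*

$$\tilde O\left(nB\left(\sqrt{nd}+\frac{nd+n\sqrt{nd}}\omega\right)\ln\frac1\epsilon\right)$$

*rounds.*

*Proof.* See Appendix F. □

### D. Comparison with Related Algorithms

Table I shows the dependence on $d$ and $\epsilon$ for a fixed network. The first three rows rely on the additional assumptions of the cited works, such as Lipschitz objectives or a dual optimum.

| Method | Sequential iterations | Vectors exchanged | Local access |
|---|---|---|---|
| RFDGM [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ | (3) with $\Gamma=\gamma I$ |
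| Primal-dual [5]–[7] | $\epsilon^{-1}$ | $\epsilon^{-1}$ | prox or subgradients |
| Smoothing [8] | $d^{1/3}\epsilon^{-2/3}$ | $d^{1/3}\epsilon^{-2/3}$ | subgradients |
| Cutting planes [11] | $d\ln\frac1\epsilon$ | $d\ln\frac1\epsilon$ | separation |
| Interior point [13], full Hessians | $\sqrt d\ln\frac1\epsilon$ | $d^{3/2}\ln\frac1\epsilon$ | barrier Hessians |
| BFDM | $\sqrt d\ln\frac1\epsilon$ | $d\ln\frac1\epsilon$ | (3) |

TABLE I. Complexities for fixed $n$ and $B$, with further logarithmic factors omitted.

Oracle (3) is stronger than a subgradient oracle, and a general $\Gamma$ can make it more costly than in RFDGM. Our constants and logarithmic powers are large and have not been optimized. We make no claim about practical performance.

## V. Lower Bound

Consider algorithms that access the data only through (3). They may even be centralized.

We call such an algorithm *span-regularized* if every call uses $\Gamma=\gamma I+\Xi$, where $\gamma>0$ and the range of the symmetric matrix $\Xi$ lies in the span $\mathcal U$ of all earlier query vectors and answers. The query vectors themselves are unrestricted and may be random.

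RFDGM is span-regularized. So is BFDM, by induction. Indeed, suppose that $A_i-\sqrt\kappa I$ has its row and column spaces in $\mathcal U$. Then $\Gamma$ in (6) has the required form, and $Y_i(\xi)-Y_i(\xi')$ lies in $\mathcal U$ once the two calls have been made. By (8), the ranges of $\tilde G_i$ and $\Theta_i$ then lie in $\mathcal U$, so rescaling preserves the hypothesis.

**Theorem 2.** *Let $n\ge2$, $d\ge6$ and $\epsilon\le10^{-3}d^{-3/2}$. Suppose an algorithm is either*

*(a) deterministic, with arbitrary matrices $\Gamma$, and always finds an $\epsilon$-solution under Assumption 2; or*

*(b) randomized and span-regularized, and finds an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 2.*

*Then it makes at least $(d-3)/8$ oracle calls in the worst case.*

*Proof.* See Appendix G. □

At most $n\omega$ calls fit into one round. Combining Theorem 2 with Corollary 1 therefore gives the following.

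**Corollary 2.** *Fix $n$, $B$ and $c\ge2$. For $d\ge6$, $d^{-c}\le\epsilon\le10^{-3}d^{-3/2}$ and $1\le\omega\le\sqrt d$, the optimal number of rounds among span-regularized algorithms with success probability $2/3$ is $d/\omega$, up to polylogarithmic factors in $d$.*

## VI. Conclusion

Learning the regularization matrices gives a Fenchel dual method whose complexity is logarithmic in $1/\epsilon$, without smoothness, strong convexity or a constraint qualification. On a fixed network it attains, up to logarithms, the iteration count of interior-point methods together with the communication and oracle counts of cutting-plane methods. We have not determined the best dependence on $n$. We also leave open whether $\Omega(d^2)$ bits are necessary when local computation is unrestricted.

## Appendix

### A. Proof of Lemma 1

Define

$$\tilde h_i(p)=\sigma^{-2}\big(h_i(\bar x+\sigma A_ip)-\langle\bar w_i,\sigma A_ip\rangle\big).$$

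The pairs (5) are exactly those with $q=\nabla\tilde h_i(p)$. Hence $p$ is the proximal point of $u=p+q$, and $q$ is the gradient at $u$ of the Moreau envelope of $\tilde h_i$. Thus $Y_i(u)=u-2q$ is a gradient map. For two such pairs, monotonicity gives

$$\|\Delta Y_i\|^2=\|\Delta u\|^2-4\langle\Delta p,\Delta q\rangle\le\|\Delta u\|^2.$$

Since $G=\mathbb E\nabla Y$, part (a) follows.

For a unit vector $v$, let $c_k^2$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\phi=\langle v,Y\rangle$. Then $c_1=\|Gv\|$ and $\sum_kkc_k^2=\mathbb E\|\nabla\phi\|^2\le1$. Therefore

$$2\operatorname{Var}\phi=2\sum_{k\ge1}c_k^2\le1+\|Gv\|^2,$$

which is (b).

The Jacobian of $s\mapsto\mathbb EY(\xi+s)$ is $\mathbb E[Y(\xi+s)\xi^T]$. By (1) and (a), it differs from $G$ by at most $\|s\|$ in norm. Integrating along the segment from $0$ to $s$ gives (c). The same argument applies to each $Y_i$.

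### B. Proof of Lemma 2

Fix a node and let $M(b)=\mathbb EY_i(\xi+b)$. By Lemma 1(c), both $M$ and $-M$ map the ball of radius $\frac12$ into itself. Brouwer's theorem gives points $b,b'$ in this ball with $b=-M(b)$ and $b'=M(b')$.

Let $(p,q)$ and $(p',q')$ be the pairs corresponding to $u=\xi+b$ and $u=\xi+b'$. Then $\mathbb Ep=0$ and $\mathbb Eq'=0$. Using Jensen's inequality, the Fenchel equality at $(p',q')$, and convexity at $p$, we get

$$\begin{aligned}\tilde h_i(0)+\tilde h_i^*(0)&\le\mathbb E\big[\tilde h_i(p)-\tilde h_i(p')+\langle p',q'\rangle\big]\\&\le\mathbb E\big[\langle q,p-p'\rangle+\langle p',q'\rangle\big]\\&=\mathbb E\big[\langle q-q',p-p'\rangle+\langle p,q'\rangle\big].\end{aligned}$$

The first term is at most $\frac14\|b-b'\|^2\le\frac14$. The second has mean at most $d$, because $p$ and $q'$ are centered 1-Lipschitz functions of $\xi$ and so have covariance at most $I$. Undoing the normalization gives

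$$h_i(\bar x)+h_i^*(\bar w_i)-\langle\bar w_i,\bar x\rangle\le2d\sigma^2.$$

Let $x^\star$ solve (2). Since $\sum_i\bar w_i=0$, we have $\sum_ih_i^*(\bar w_i)\ge-\sum_ih_i(x^\star)\ge-F^\star$. Summing over the nodes yields $\sum_ih_i(\bar x)\le F^\star+2N\sigma^2$. The minimum defining $h_i(\bar x)$ is attained at $\hat x_i$, which proves the lemma.

### C. Proof of Lemma 3

We write $(Y,m,G)$, $(Y',m',G')$ and $(Y^+,m^+,G^+)$ for the quantities at the start, after rescaling, and after recentering. Note that $\|\Theta\|_F\le\theta$.

*Step 1: Rescaling.* Let $E=\operatorname{artanh}\Theta$ and $C=(I-\Theta^2)^{1/2}$. The new coordinates are $\varrho e^{-E}p$ and $\varrho e^Eq$. With $u=p+q$ and $y=p-q$, their sum and difference are

$$u'=\varrho\big((\cosh E)u-(\sinh E)y\big),\qquad y'=\varrho\big((\cosh E)y-(\sinh E)u\big).$$

Solving the first equation for $u$ and substituting into the second gives

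$$u=\varrho^{-1}Cu'+\Theta Y(u),\qquad Y'(u')=\varrho CY(u)-\Theta u'.\tag{10}$$

Moreover, $\|\varrho^{\pm1}C-I\|_F\le\beta:=\theta/100+\theta^2$.

For $\|s\|\le\theta$, define

$$Z_s(\xi)=Y'(\xi+s)+\Theta\xi-Y(\xi),\qquad\rho_s=\sqrt{\|s\|^2+0.51\theta^2}.$$

We claim that

$$\|Z_s\|_{L^2}\le\rho_s+0.022\theta.\tag{11}$$

Take $u'=\xi+s$ in (10), and let $\Delta=Y(u)-Y(\xi)$. Then

$$u-\xi=\big[s+\Theta(Y(\xi)-m)\big]+\Theta m+(\varrho^{-1}C-I)(\xi+s)+\Theta\Delta.$$

By Lemma 1(b) and $\|G\|\le0.01$, the bracket has $L^2$ norm at most $\rho_s$. Since $\|\Delta\|\le\|u-\xi\|$ pointwise,

$$\|\Delta\|_{L^2}\le\rho_s+\theta\|m\|+\beta(1+\theta)+\theta\|\Delta\|_{L^2}.$$

As $\theta\le10^{-5}$, this first gives $\|\Delta\|_{L^2}\le2\theta$, and then $\|\Delta\|_{L^2}\le\rho_s+0.011\theta$.

By (10) again,

$$Z_s=\Delta+(\varrho C-I)(Y(\xi)+\Delta)-\Theta s.$$

Since $\operatorname{Cov}Y\preceq I$, the last two terms have $L^2$ norm at most $\beta(1+\|m\|+2\theta)+\theta^2\le0.011\theta$. This proves (11).

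Taking $s=0$ gives $\|Z_0\|_{L^2}\le0.74\theta$. Hence

$$\|Y'-Y\|_{L^2}\le2\theta,\qquad\|m'\|\le0.76\theta,\qquad\|G'\|\le0.01+2\theta.$$

*Step 2: Recentering.* Here $A_i$ and $\sigma$ denote the rescaled values. Put

$$a_i=\sigma^{-1}A_i^{-1}e,\qquad b_i=\sigma^{-1}A_i^T(\hat W_ie-g_i),\qquad s=a+b,\qquad t=a-b.$$

Recentering subtracts $a$ from $p$ and $b$ from $q$, so

$$Y^+(\xi)=Y'(\xi+s)-t.\tag{12}$$

Because $\sum_i(\hat W_ie-g_i)=0$, we have $\langle a,b\rangle=0$. Therefore $\|s\|=\|t\|$.

After line 5, the eigenvalues of $Q=A^T\hat WA$ lie in $[e^{-0.01},e^{0.01}]$. Let $\bar m=A^T\hat W^{1/2}r$. The rounding error in $r$ is at most $\zeta/2$, so accuracy gives $\|\bar m-m'\|\le2\zeta$. In particular, $\|\bar m\|\le0.762\theta$.

Now $b=Qa-\bar m$. Orthogonality of $a$ and $b$ gives $\|a\|\le e^{0.01}\|\bar m\|$, and hence

$$\|t-\bar m\|=\|(I-Q)a\|\le0.011\|\bar m\|,\qquad\|s\|=\|t\|\le0.78\theta.$$

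Thus $\|Y^+-Y'\|_{L^2}\le2\theta$. By (12) and Lemma 1(c),

$$\|m^+\|\le2\zeta+0.011\|\bar m\|+0.011\|s\|\le\theta/50.$$

*Step 3: The combined side effect.* By (12), $Y^+=Y-\Theta\xi-t+Z_s$. Consequently

$$m^+=m-t+\mathbb EZ_s,\qquad G^+=G-\Theta+H,\qquad H:=\mathbb E[Z_s\xi^T].$$

The first identity gives $\|\mathbb EZ_s\|\ge\|s\|-0.04\theta$, and so $\|\mathbb EZ_s\|^2\ge\|s\|^2-0.08\theta\|s\|$. Apply (1) and (11), and note that $\rho_s\le1.06\theta$. The terms $\|s\|^2$ cancel, leaving

$$\|H\|_F^2\le0.51\theta^2+0.044\theta\rho_s+(0.022\theta)^2+0.08\theta\|s\|\le0.64\theta^2.$$

So $\|H\|_F\le0.8\theta$.

*Step 4: The potential.* Let $\tau=\|\sinh(\lambda\tilde G)\|_F$. Every $G^\circ$ on the segment from $G$ to $G^+$ satisfies

$$\lambda\|G^\circ-\tilde G\|\le\lambda(\zeta+1.8\theta)\le0.002.$$

Suppose first that $\tau<\sqrt N$. Then $\Phi(\tilde G)\le\sqrt{N(N+\tau^2)}\le\sqrt2N$. Weyl's inequality gives $\Phi(G^+)\le e^{0.002}\Phi(\tilde G)\le2N$.

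Suppose next that $\tau\ge\sqrt N$. For symmetric matrices $U$ and $U'$,

$$e^{U'}-e^U=\int_0^1e^{\alpha U'}(U'-U)e^{(1-\alpha)U}\,d\alpha.$$

Hölder's inequality for Schatten norms and Weyl's inequality then give

$$\|e^{U'}-e^U\|_F\le\|U'-U\|\,e^{\|U'-U\|}\,\|e^U\|_F.$$

Applying this to $U=\pm\lambda\tilde G$ and $U'=\pm\lambda G^\circ$, we obtain

$$\|\sinh(\lambda G^\circ)-\sinh(\lambda\tilde G)\|_F\le0.0021\sqrt{N+2\tau^2}\le0.004\tau.$$

Also, $\sum_i\tau_i\le\tau^2+0.01n\le1.01\tau^2$, so $\langle\sinh(\lambda\tilde G),\Theta\rangle\ge0.99\theta\tau$. The derivative of $\Phi$ along the segment is therefore

$$\lambda\langle\sinh(\lambda G^\circ),H-\Theta\rangle\le\lambda\theta\tau(0.8-0.99+1.8\cdot0.004)<0.$$

Hence $\Phi(G^+)\le\Phi(G)\le2N$.

### D. Proof of Lemma 4

Write $\nu=4^{j(l)}\ge1$, and let $C_1,C_2,c_1$ denote positive absolute constants. The map $D$ is a 2-Lipschitz gradient map.

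*The mean.* The stacked error $\hat m-\mathbb ED$ has mean square at most $\nu/M_2$. Its norm is a $2/\sqrt{M_2}$-Lipschitz function of the samples. By Gaussian concentration, it exceeds $\eta$ with probability at most $\delta'$.

*The subspace.* Fix a node $i$. Let $H=\mathbb E[D_i\xi^T]$, which is symmetric, and let $\Sigma=\mathbb E[D_{i,a}D_{i,a}^T]=2\operatorname{Cov}D_i\preceq8I$.

For a unit vector $v$, the variable $\langle v,D_{i,a}\rangle$ is centered and $\sqrt8$-Lipschitz. It is therefore subgaussian with an absolute constant. Concentration also gives $\mathbb E\|D_{i,a}\|^4\le C_1\nu^2$. By the Cauchy–Schwarz inequality,

$$\|\mathbb E(D_{i,a}D_{i,a}^T)^2\|\le C_2\nu.$$

We use the matrix Bernstein inequality [20, Thm. 1.4]. It states that independent centered symmetric $d\times d$ matrices $U_a\preceq LI$ satisfy

$$\Pr\Big[\lambda_{\max}\Big(\sum_aU_a\Big)\ge t\Big]\le d\exp\left(\frac{-t^2}{2\|\sum_a\mathbb EU_a^2\|+2Lt/3}\right).$$

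Take $U_a=\Sigma-D_{i,a}D_{i,a}^T$, $L=8$ and $t=M_1\eta^2/9$. With probability at least $1-\delta'$,

$$\Sigma\preceq\frac1{M_1}\sum_{a\le M_1}D_{i,a}D_{i,a}^T+\frac{\eta^2}9I.$$

On this event, every unit $v$ with $\Pi v=0$ satisfies $\|Hv\|^2\le\operatorname{Var}\langle v,D_i\rangle\le\eta^2/9$. Hence $\|H-\Pi H\Pi\|\le2\eta/3$.

*The matrix on the subspace.* Condition on $\Pi$. For a unit $v$ in its range, $v^T\hat G_iv$ is an average of $M_2$ independent variables $\langle v,D_{i,a}\rangle\langle v,\xi_a\rangle$. Each has mean $v^THv$ and is subexponential with an absolute constant. The scalar Bernstein inequality [21] bounds the probability of a deviation $\eta/6$ by $2e^{-c_1M_2\eta^2}$.

The unit sphere of the range has a $\frac14$-net with at most $9^{M_1}$ points. The norm of a symmetric matrix on the range is at most twice the largest absolute value of its quadratic form on this net. For large $c_0$, a union bound therefore gives $\|\hat G_i-\Pi H\Pi\|\le\eta/3$ with probability at least $1-\delta'$.

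In total there are $2n+1\le3n$ failure events, each of probability at most $\delta'$.

### E. Proof of Lemma 5

For positive definite $U$ and $U'$, let $\operatorname{dist}(U,U')$ be the sum of $|\ln\mu|$ over the eigenvalues $\mu$ of $U^{-1}U'$. This is a metric that is invariant under congruence [22, Sec. 6.4]. The quantity $\sum_i\operatorname{dist}(W_i,\hat W_i)$ starts at zero.

Rescaling moves $W_i$ by $2\operatorname{tr}|\operatorname{artanh}\Theta_i|$. It therefore increases the sum by at most $4\sqrt N\|\Theta\|_F\le4\theta\sqrt N$.

A correction made with the exact eigenvector $v$ would decrease the sum by $0.01$. The vector actually used satisfies $\|v'-v\|\le0.1$, so $v'v'^T-vv^T$ has rank at most two and norm at most $0.1$. It follows that $\exp(\pm0.01v'v'^T)$ and $\exp(\pm0.01vv^T)$ are within distance $0.003$ of each other. Each correction thus decreases the sum by at least $0.007$. Since the sum is nonnegative, the lemma follows.

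### F. Proofs of Theorem 1 and Corollary 1

*Initialization.* Every pair on the graph of $\nabla h_i$ has $x-\kappa w\in X_i$. In the initial state, $p-q=(x-\kappa w)/(\sigma\sqrt\kappa)$. Hence $\|Y(u)\|\le\zeta$ for all $u$, and (9) holds by (1).

*Induction.* Suppose the conclusion of Lemma 4 has held at all states before $l$. Each estimate is a sum of at most $J+1$ terms of the form (8), so all earlier estimates are accurate.

By Lemma 3, consecutive maps up to $Y^l$ differ by at most $2\theta\le1$ in $L^2$, and $\|m^l\|\le1$. If $j(l)<J$, the triangle inequality gives $\|D\|_{L^2}\le2^{j(l)}$. If $j(l)=J$, Lemma 1(b) gives $\|D\|_{L^2}^2\le N+1\le4^J$. So Lemma 4 applies at state $l$.

A union bound over the $2K$ states shows that, with probability at least $1-\delta$, all estimates are accurate and (9) holds at the end of every iteration. We work on this event.

*Accuracy.* By (7), the final scale satisfies $2N\sigma^2\le\epsilon V$. Lemma 2 gives $F(\hat{\mathbf x})\le F^\star+\epsilon V$. Since $F^\star-F(\hat{\mathbf x})\le V$, it also gives

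$$\|P_{S^\perp}(\hat{\mathbf x})\|^2\le\sum_i\|\hat x_i-\bar x\|^2\le4\kappa V=\epsilon^2R^2.$$

*Counts.* Part (a) follows from (7), which also shows that $K\theta=O(\sqrt N\Lambda)$.

Each $\tau_i$ is bounded by a polynomial in $N$, and $\|r\|\le1$. By Appendix E, the sum of distances is $O(N)$ before line 5, so an iteration has $O(N)$ corrections. Hence every message fits into a packet, and Lemma 5 gives (b).

For (c), note that

$$\sum_{l<2K}4^{j(l)}\le4^J+\sum_{j\le J}\frac{2K}{2^j}4^j=O(K\sqrt N).$$

State $l$ uses $O\big(4^{j(l)}\eta^{-6}\ln(N/\delta')\big)$ calls per node, and $\eta^{-1}=O(\ln^2N)$. This proves Theorem 1.

*Flooding.* In each window of Assumption 1, some link leaves the set of nodes that hold a given packet, unless all nodes already hold it. Thus $\omega$ packets can be broadcast simultaneously in $nB$ rounds.

The nodes schedule packets in index order, using the announced numbers of corrections. Each iteration has three broadcast phases, so the number of flooding slots is at most

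$$3K+\frac{2nK+O(N\Lambda)}\omega.$$

The oracle calls take $O(K)+\tilde O(N\Lambda/\omega)$ further rounds. This proves Corollary 1.

### G. Proof of Theorem 2

In both constructions, nodes $3,\dots,n$ hold the zero function on the ball of radius $R$. We use the inequality $\|x_1-x_2\|\le\sqrt2\|P_{S^\perp}(\mathbf x)\|$.

*(a)* We use a resisting oracle in the style of [23]. Let $L=\lfloor(d-3)/2\rfloor$, $T=L+1$, $R=V=1$ and $f_i=0$. For orthonormal vectors $v_1,\dots,v_T$, consider the constraints

$$\mathcal C_1:\ \langle v_1,x\rangle=T^{-1/2},\qquad\mathcal C_j:\ \langle v_j,x\rangle=\langle v_{j-1},x\rangle\quad(2\le j\le T).$$

Node 1 owns the odd constraints and node 2 owns the even ones, each together with the unit ball. The point $T^{-1/2}\sum_jv_j$ is feasible.

Suppose the algorithm makes at most $L$ calls. Before answering a call to node $i$, the adversary creates the next constraint if that constraint belongs to $i$. It chooses the new vector orthogonal to all earlier vectors $v_j$ and all earlier answers. It then answers using the constraints created so far.

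Every later constraint of node $i$ involves only vectors orthogonal to this answer. The answer therefore remains feasible, and hence optimal, for the final set $X_i$.

After the algorithm stops, the adversary chooses the remaining vectors, including $v_T$, orthogonal also to the outputs $x_1$ and $x_2$. This is possible because $T+L+2\le d$. If $x_1\in X_1$ and $x_2\in X_2$, then telescoping the constraints gives

$$T^{-1/2}\le\sum_{j<T}|\langle v_j,x_1-x_2\rangle|\le\sqrt T\,\|x_1-x_2\|.$$

Thus $\|P_{S^\perp}(\mathbf x)\|\ge1/(\sqrt2T)>\epsilon$, and the algorithm fails.

*(b)* We use rotation invariance, in the spirit of [24]. Let $k\ge3$ be the largest odd integer with $2k\le d$, and let $Q$ be Haar distributed on the orthogonal group $O(k)$. Padding with zero coordinates if necessary, set

$$X_1=\{(a,Qa):\|a\|\le1\},\qquad X_2=\{(a,a):\|a\|\le1\}.$$

Let $f_1=0$, let $f_2$ be minus the first coordinate, and take $R=\sqrt2$ and $V=2$. Suppose the algorithm makes $L<k/4$ calls.

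*Simulation.* We maintain a subspace $\mathcal K\subset\mathbb R^k$ on which $Q$ is known. For each query vector or answer $(b,b')$, we compute $Qb$ and $Q^Tb'$, and add $b$ and $Q^Tb'$ to $\mathcal K$.

Consider a span-regularized call to node 1. A component $a^\perp$ of $a$ orthogonal to $\mathcal K$ contributes only $-\gamma\|a^\perp\|^2$ to (3). So the maximizer has $a\in\mathcal K$ and is determined by the products already computed. The answers of the other nodes do not depend on $Q$.

At the end, $\dim\mathcal K\le4L<k$. Given the history, $Q$ is uniform among the orthogonal matrices with the known restriction to $\mathcal K$. Composing with a reflection that fixes $\mathcal K$ preserves this law and reverses the determinant. Hence $\det Q$ is a uniform sign that is independent of the output.

*Recovering the determinant.* Put $t=1/(20\sqrt k)$. Write an $\epsilon$-solution as $x_1=(a,Qa)$ and $x_2=(a',a')$.

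If $\det Q=1$, then $Q$ has a uniformly distributed fixed unit vector. The first coordinate of this vector has magnitude at least $t$ with probability at least $0.95$. In that case $F^\star\le-t$, so $a'_1\ge t-2\epsilon>t/2$.

If $\det Q=-1$, then $Q$ has one eigenvalue $-1$, and its other eigenvalues are pairs $e^{\pm\mathrm i\varphi}$. The angles $\varphi\in[0,\pi]$ have intensity

$$\frac2\pi\sum_{j=0}^{(k-3)/2}\cos^2\big((j+\tfrac12)\varphi\big)\le\frac k\pi;$$

see [25, Ch. 3]. Since $|e^{\mathrm i\varphi}-1|\ge2\varphi/\pi$, the least singular value of $Q-I$ is at least $1/(10k)$ with probability at least $0.95$. From $\|x_1-x_2\|\le2\epsilon$ we get $\|(Q-I)a'\|\le3\epsilon$. In that case $\|a'\|\le30k\epsilon<t/2$.

Testing whether $a'_1>t/2$ therefore identifies $\det Q$ with probability at least $\frac23-0.05>\frac12$. This contradicts independence. Hence $L\ge k/4\ge(d-3)/8$.

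## References

[1] X. Wu, K. C. Sou, and J. Lu, "A regularized Fenchel dual gradient method for nonsmooth optimization over time-varying networks."

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[3] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[4] H. Liu and X. Wu, "Anderson acceleration for distributed constrained optimization over time-varying networks," arXiv:2601.12398, 2026.

[5] N. S. Aybat and E. Y. Hamedani, "A primal-dual method for conic constrained distributed optimization problems," in *Proc. NeurIPS*, 2016.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

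[7] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," in *Proc. NeurIPS*, 2024.

[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[9] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, "ReSQueing parallel and private stochastic convex optimization," in *Proc. FOCS*, 2023.

[10] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[11] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, 1996.

[12] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

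[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[16] C. Chen and O. L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," *Comput. Optim. Appl.*, vol. 5, 1996.

[17] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[18] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," in *Proc. STOC*, 2019.

[19] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song, "A faster interior point method for semidefinite programming," in *Proc. FOCS*, 2020.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

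[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] R. Bhatia, *Positive Definite Matrices*. Princeton Univ. Press, 2007.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[24] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[25] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.
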